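# A logarithmic barrier for CQ-type methods: sharp rates for the split generalized equilibrium problem with multiple output sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately a solvable monotone split generalized equilibrium problem with multiple output sets can be solved by a deterministic method that evaluates each resolvent $n$ times, with parameters at most $R\ge1$. Accuracy is measured by the resolvent residual at parameter 1, relative to the operator norm and the initial distance, in the worst case over all real Hilbert spaces. For CQ-type methods, which evaluate the resolvents only on the ranges of the linear operators, the optimal value is $\gamma(R)/\sqrt n+O(1/n)$, uniformly in $R$. Here $\gamma(R)=q/(1+q^2)$, where $q\ge1$ solves $e^{(q^2-1)/2}=Rq$, so that $\gamma(R)\sim(2\log R)^{-1/2}$. For unrestricted methods, the optimal value is $1/(2\sqrt{Rn})+O(1/n)$. The best possible order $1/n$ therefore requires $R$ exponential in $n$ in the first class, but only linear in $n$ in the second. One explicit algorithm, which uses $n$ and a bound on the operator norm, attains both estimates.

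**Keywords:** split generalized equilibrium problem, multiple output sets, resolvent parameter, Halpern iteration, oracle complexity

**MSC 2020:** 47H05, 47H09, 47J25, 90C60

## 1 Introduction

Let $H,H_1,\dots,H_N$ be real Hilbert spaces, let $A_i:H\to H_i$ be bounded linear operators, and let $C_i\subset H_i$ be nonempty, closed, and convex. The split feasibility problem (SFP), which goes back to Censor and Elfving [1], asks for a point $x$ with $A_ix\in C_i$ for every $i$. Byrne's CQ algorithm [2] treats it by projecting the images $A_ix$ and carrying the corrections back with the adjoints. With resolvents in place of projections, the same pattern was used by Byrne et al. [3] for null point problems, by Kazmi and Rizvi [4] for generalized equilibrium problems, and by Reich and Tuyen [5] for multiple output sets.

In 2023, Godwin, Mewomo, and Alakoya [6] introduced the split generalized equilibrium problem with multiple output sets (SGEPMOS). Given bifunctions $F_i,\phi_i:C_i\times C_i\to\mathbb R$, one seeks $x\in H$ such that

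$$A_ix\in C_i,\qquad F_i(A_ix,z)+\phi_i(A_ix,z)\ge0\quad\forall z\in C_i,\quad i=1,\dots,N.\tag{1}$$

Their constraint on $x$ itself is included by taking one $A_i$ to be the identity. We write $\Omega$ for the solution set. They proved strong convergence of a viscosity method that also handles fixed point constraints. Their method evaluates the resolvent $T^i_r$ of $F_i+\phi_i$ at the points $A_ix_n$, and their proof drives the resolvent residuals to zero without giving a rate. We measure these residuals by

$$\operatorname{Res}(x)=\Big(\sum_{i=1}^N\|A_ix-T^i_1A_ix\|^2\Big)^{1/2},\tag{2}$$

which vanishes exactly on $\Omega$.

How fast can such a method be, if its step sizes, inertial terms, and resolvent parameters are chosen in the best way? For the SFP, $\operatorname{Res}^2$ is smooth and convex, and Nesterov's method [7] gives $\operatorname{Res}(x_n)=O(1/n)$. This argument is not available for equilibrium problems.

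For one nonexpansive mapping, Halpern's iteration [8] has fixed point residual $O(1/n)$, by results of Sabach and Shtern [9] and Lieder [10]; see also Kim [11]. Park and Ryu [12] proved exact optimality, and Jia et al. [13] studied adaptive variants. Applied to the CQ mapping, these results control only $\|\sum_iA_i^*(I-T_1^i)A_ix_n\|$, which yields $O(n^{-1/2})$ for (2). Halpern acceleration of splitting methods is developed in [14,15]. Exact minimax values have recently been found for methods built on the linearized ADMM mapping [16] and for projections onto two affine subspaces [17]. To our knowledge, the optimal residual for (1) as a function of the permitted resolvent parameters has not been determined.

In this article, we determine it. We call a method *CQ-type* if it evaluates each $T_r^i$ only at points of the range of $A_i$, as the method of [6] does. For $R\ge1$, define $q(R)\ge1$ and $\gamma(R)$ by

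$$\frac{e^{(q(R)^2-1)/2}}{q(R)}=R,\qquad \gamma(R)=\frac{q(R)}{1+q(R)^2}.\tag{3}$$

Consider solvable monotone problems and deterministic methods that evaluate each resolvent exactly, at most $n$ times, with parameters in $(0,R]$. Normalize the operator norm and the initial distance to 1, and take the worst case over all dimensions. Our results are as follows.

1. The optimal residual of CQ-type methods is $\gamma(R)/\sqrt n+O(1/n)$. In particular, polynomially large parameters improve the order $n^{-1/2}$ by at most a factor of order $\sqrt{\log n}$, however the rest of the method is designed.
2. The optimal residual of unrestricted methods is $1/(2\sqrt{Rn})+O(1/n)$. The two classes have the same leading term at $R=1$, but the parameters they need for acceleration are exponentially far apart.
3. The barrier persists for methods that evaluate the resolvents near the ranges. With polynomially large parameters, the order $1/n$ requires evaluations at distance at least of order $1/\log n$ from them.

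The main new ingredient is a nonlinear monotone relation that reveals only one new direction per evaluation, for all parameters in $(0,R]$ at once.

Section 2 fixes the model and collects auxiliary facts. Section 3 states the algorithm and the main theorems. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 gives applications, Section 7 evaluates the constants, and Section 8 concludes.

## 2 Preliminaries

**Assumption 2.1.** Each $\Phi_i=F_i+\phi_i$ satisfies the following conditions for all $x,y,z\in C_i$:

- (B1) $\Phi_i(x,x)=0$;
- (B2) $\Phi_i(x,y)+\Phi_i(y,x)\le0$;
- (B3) $\limsup_{t\downarrow0}\Phi_i(tz+(1-t)x,y)\le\Phi_i(x,y)$;
- (B4) $\Phi_i(x,\cdot)$ is convex and lower semicontinuous.

We call problem (1) *admissible* if Assumption 2.1 holds and $\Omega\ne\emptyset$.

**Lemma 2.2.** [18,19] *Under Assumption 2.1, for every $r>0$ and $s\in H_i$ there is exactly one $y=T_r^is\in C_i$ such that*

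$$\Phi_i(y,z)+\tfrac1r\langle z-y,y-s\rangle\ge0\quad\forall z\in C_i.$$

*The mappings $T_r^i$ and $I-T^i_r$ are firmly nonexpansive, and the fixed points of $T_r^i$ are the equilibria of $\Phi_i$.*

Put $Y=H_1\times\dots\times H_N$, $Ax=(A_1x,\dots,A_Nx)$, and $T_r=T_r^1\times\dots\times T_r^N$. Then $\operatorname{Res}(x)=\|(I-T_1)Ax\|$. For $y\in\prod_iC_i$, let $By$ be the set of $b\in Y$ such that $\Phi_i(y_i,z)\ge\langle b_i,z-y_i\rangle$ for all $i$ and $z\in C_i$. By (B2), $B$ is monotone. Moreover,

$$y=T_rs\iff \frac{s-y}{r}\in By,\qquad\qquad p\in\Omega\iff0\in B(Ap).\tag{4}$$

For $g_r=s-T_rs$, monotonicity gives $\langle g_1-g_r/r,\,g_r-g_1\rangle\ge0$. By the Cauchy–Schwarz inequality, $(\|g_1\|-\|g_r\|)(\|g_1\|-\|g_r\|/r)\le0$. Hence

$$\|s-T_1s\|\le\|s-T_rs\|\qquad(r\ge1).\tag{5}$$

**Definition 2.3.** An *$(n,R)$-method* is a deterministic procedure that evaluates each of the $N$ resolvents at most $n$ times, with parameters in $(0,R]$, and then outputs a point of $H$. It knows the spaces, the operators $A_i$, a point $x_0$, and positive numbers $L\ge\|A\|$ and $D\ge\operatorname{dist}(x_0,\Omega)$. It learns about $C_i$ and $\Phi_i$ only through the evaluations. The arguments, the parameters, and the output may depend in any way on earlier answers. The method is *CQ-type* if every argument of $T_r^i$ lies in $\operatorname{ran}A_i$.

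Let $\mathcal E(n,R)$ be the infimum of all $\varepsilon$ with the following property. For every choice of the known data, some $(n,R)$-method has residual at most $\varepsilon LD$ on all admissible problems with these data. Define $\mathcal E_{CQ}(n,R)$ in the same way, using CQ-type methods.

The parameter 1 in (2) is only a normalization, since multiplying the bifunctions by a positive constant rescales all parameters.

The function $q\mapsto e^{(q^2-1)/2}/q$ increases from 1 to $+\infty$ on $[1,+\infty)$. Thus $\gamma$ is well defined and decreasing, and $\gamma(1)=1/2$. With $w=q(R)^2$, we have $w-1-\log w=2\log R$ and $\gamma(R)^{-2}=w+2+1/w$. Since $1-1/w\le\log w\le w/2-1+\log2$, it follows that

$$4+2\log R\le\gamma(R)^{-2}\le5+4\log R.\tag{6}$$

The same two identities give $\gamma(R)^{-2}\sim2\log R$ as $R\to+\infty$.

The next lemma turns finitely many answers into a bifunction. It is an elementary finite version of Krauss's representation of monotone operators by saddle functions [20].

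**Lemma 2.4.** *Let $(y_i,b_i)$, $0\le i\le K$, be pairs in a Hilbert space $X$ with $\langle b_i-b_j,y_i-y_j\rangle\ge0$ for all $i,j$. Then there is a Lipschitz bifunction $\Phi:X\times X\to\mathbb R$ satisfying* (B1)–(B4) *whose resolvents satisfy $T_r(y_i+rb_i)=y_i$ for all $i$ and $r>0$.*

**Proof.** Put

$$G_{ij}(x,z)=\langle b_i,z-y_i\rangle-\langle b_j,x-y_j\rangle+\tfrac12\langle b_i+b_j,y_i-y_j\rangle,$$

and let $\Phi(x,z)=\max_\mu\min_j\sum_i\mu_iG_{ij}(x,z)$, where $\mu$ ranges over probability vectors. This function is Lipschitz, and it is a maximum of affine functions of $z$. Since $G_{ji}(z,x)=-G_{ij}(x,z)$, the minimax theorem for matrix games gives $\Phi(z,x)=-\Phi(x,z)$. Thus (B1)–(B4) hold. Taking $\mu$ concentrated at $i$, we obtain

$$\Phi(y_i,z)\ge\langle b_i,z-y_i\rangle+\tfrac12\min_j\langle b_i-b_j,y_i-y_j\rangle=\langle b_i,z-y_i\rangle .$$

The conclusion follows from (4). □

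## 3 Main results

The following algorithm has a parameter $\Theta\in[1,R]$. The choice $\Theta=1$ gives the upper bound for CQ-type methods, and $\Theta=R$ gives the one for unrestricted methods.

**Algorithm 3.1.**

**Step 0:** Choose $n\ge1$, $1\le\Theta\le R$, $x_0\in H$, and a positive $L\ge\|A\|$. Put

$$\vartheta=1-\frac1\Theta,\qquad M=I-L^{-2}AA^*,\qquad w=q(R/\Theta)^2,\qquad m=1+\Big\lceil\frac{2n}{1+w}\Big\rceil .$$

Let $\delta_k=0$ for $k<m$, and

$$w_k=1+\frac{2(k-m)}{m-1},\qquad\delta_k=\frac1m\Big(1-\frac1{w_k}\Big)\qquad(k\ge m).$$

Set $r_0=R$, $z_1=x_0$, $W_0=o_0=\xi_1=0\in Y$, and $k=1$.

**Step 1:** Compute $r_k=(1-\delta_k)r_{k-1}$ and

$$\begin{aligned}kx_k&=(k-1)x_{k-1}+z_k-\delta_kL^{-2}A^*W_{k-1},\\ ko_k&=(k-1)o_{k-1}+\vartheta(\xi_k-\delta_kW_{k-1}).\end{aligned}\tag{7}$$

**Step 2:** Compute

$$s_k=Ax_k+Mo_k,\qquad y_k=T_{r_k}s_k,\qquad W_k=k(s_k-y_k).\tag{8}$$

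**Step 3:** Compute

$$d_k=W_k-(1-\delta_k)W_{k-1},\qquad z_{k+1}=z_k-2L^{-2}A^*d_k,\qquad\xi_{k+1}=2d_k-\xi_k.\tag{9}$$

If $k=n$, output $x_n$. Otherwise, increase $k$ by one and return to **Step 1**.

**Remark 3.2.**

- For $\Theta=1$, we have $o_k=0$, so the method is CQ-type. With $u_k=L^{-2}A^*(I-T_{r_k})Ax_k$ and $a_1=x_1=x_0$, it can be written as
$$a_{k+1}=a_k-2k\delta_{k+1}u_k,\qquad x_{k+1}=\frac{a_{k+1}}{k+1}+\frac k{k+1}\big(x_k-(2-\delta_{k+1})u_k\big).$$
This is Halpern's iteration with an anchor that moves only when the resolvent parameter *decreases*. Moving anchors have been used for extragradient methods in [21].
- For $\Theta=R$, we have $r_k=R$ for all $k\le n$. The method then follows the idea of reflected Halpern acceleration of primal-dual splitting [14–16,22].

**Theorem 3.3.** *For all integers $n\ge1$ and all $R\ge1$,*

$$\max\Big\{\frac{\gamma(R)}{\sqrt{n+1}},\frac1{2(n+1)}\Big\}\le\mathcal E_{CQ}(n,R)\le\frac{\gamma(R)}{\sqrt n}+\frac3n,\tag{10}$$

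$$\max\Big\{\frac1{2\sqrt{R(n+1)}},\frac1{2(n+1)}\Big\}\le\mathcal E(n,R)\le\frac1{2\sqrt{Rn}}+\frac3n.\tag{11}$$

These bounds give the order of both quantities for all $n$ and $R$. As $n\to+\infty$, they give the exact leading constant when $\log R=o(n)$ in (10), and when $R=o(n)$ in (11). Together with (6), they imply the following.

**Corollary 3.4.** *Let $1/2<\alpha\le1$ and $R_n\ge1$. Then*

$$\begin{aligned}\mathcal E_{CQ}(n,R_n)=O(n^{-\alpha})&\iff\liminf_{n\to+\infty}n^{1-2\alpha}\log R_n>0,\\ \mathcal E(n,R_n)=O(n^{-\alpha})&\iff\liminf_{n\to+\infty}n^{1-2\alpha}R_n>0.\end{aligned}$$

The two classes of methods coincide when every $A_i$ is surjective. The next theorem shows that a range of codimension one already produces the barrier, and that small departures from the range do not remove it.

**Theorem 3.5.** *Let $n\ge1$, $R\ge1$, $L,D>0$, and $\Delta\ge0$. Take $N=1$, $H=\mathbb R^{2n+2}$, $H_1=H\times\mathbb R$, $Ax=(Lx,0)$, and $x_0=0$. For every $(n,R)$-method whose resolvent arguments lie within distance $\Delta$ of $\operatorname{ran}A$, there is an admissible problem with $\operatorname{dist}(x_0,\Omega)\le D$ on which the output $x$ satisfies*

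$$\operatorname{Res}(x)\ge\frac{\eta^2}{2(\eta+\Delta)},\qquad\text{where }\eta=\frac{\gamma(2R)LD}{\sqrt{n+1}}.$$

## 4 Convergence analysis

In the proofs, we take $L=1$. This is achieved by replacing $A$ with $A/L$ and multiplying all points of $H$ by $L$. Then $0\le M\le I$. We write $\langle u,v\rangle_M=\langle Mu,v\rangle$, and $\|\cdot\|_M$ for the associated seminorm, so that

$$\|u\|^2=\|u\|_M^2+\|A^*u\|^2,\qquad\|Mu\|\le\|u\|_M.$$

**Lemma 4.1.** *Let $\pi_k=1/k$ for $k\le m$ and $\pi_k=\frac1{2m}(1+1/w_k)$ for $k\ge m$. Then*

(i) $r_n\ge\Theta$;

(ii) $1/(4\pi_n)\le n\gamma(R/\Theta)^2+1$;

(iii) $\sum_{k=1}^l\langle d_k,W_k-W_{k-1}\rangle_M\ge\pi_l\|W_l\|_M^2$ *for* $1\le l\le n$.

**Proof.** Note that $m\ge2$ and $0\le\delta_k<1/m$. If $n\ge m$, then $w_{n+1}=2n/(m-1)-1\le w$.

(i) If $n\le m$, then $r_n=R$. For $k\ge m$, we have

$$-\log(1-\delta_k)\le\frac{\delta_k}{1-1/m}=\frac{1-1/w_k}{m-1}\le\frac12\int_{w_k}^{w_{k+1}}\Big(1-\frac1t\Big)dt.$$

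Hence, if $n>m$, then $\log(R/r_n)\le\frac12(w-1-\log w)=\log(R/\Theta)$.

(ii) If $n\ge m$, then $1/\pi_n=2mw_n/(1+w_n)\le2mw/(1+w)$. If $n<m$, the same bound holds because $1/\pi_n<m$ and $w\ge1$. Now use $m\le2+2n/(1+w)$ and $\gamma(R/\Theta)^2=w/(1+w)^2$.

(iii) The first summand equals $\pi_1\|W_1\|_M^2$. For $k\ge2$, we claim that

$$\langle d_k,W_k-W_{k-1}\rangle_M\ge\pi_k\|W_k\|_M^2-\pi_{k-1}\|W_{k-1}\|_M^2 .$$

The difference of the two sides is

$$(1-\pi_k)\|W_k\|_M^2-(2-\delta_k)\langle W_k,W_{k-1}\rangle_M+(1-\delta_k+\pi_{k-1})\|W_{k-1}\|_M^2 .$$

Since $\pi_k<1$, this is nonnegative if $(2-\delta_k)^2\le4(1-\pi_k)(1-\delta_k+\pi_{k-1})$. That condition is equivalent to

$$(2\pi_k-\delta_k)^2\le4(1-\pi_k)(\pi_{k-1}-\pi_k).\tag{12}$$

For $k\le m$, both sides of (12) equal $4/k^2$. For $k>m$, inequality (12) follows from

$$2\pi_k-\delta_k=\frac2{mw_k},\qquad1-\pi_k\ge\frac{m-1}m,\qquad\pi_{k-1}-\pi_k=\frac1{m(m-1)w_{k-1}w_k}.$$

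Summing over $k$ proves (iii). □

**Lemma 4.2.** *For an admissible problem, every $p\in\Omega$, and $1\le l\le n$,*

$$\|z_{l+1}-p\|^2+\vartheta\|\xi_{l+1}\|_M^2+\frac{4\pi_l}\Theta\|W_l\|_M^2\le\|x_0-p\|^2.\tag{13}$$

**Proof.** Put $b_k=(s_k-y_k)/r_k\in By_k$ and $P_k=\langle b_k,y_k-Ap\rangle$. By (4) and monotonicity, $P_k\ge0$. Let $\hat y_k=ky_k-(k-1)y_{k-1}$, where terms with the factor $k-1$ are omitted for $k=1$. Since $W_k=kr_kb_k$, we have $d_k=r_k(kb_k-(k-1)b_{k-1})$. Expanding gives

$$\langle d_k,\hat y_k-Ap\rangle=r_k\big[kP_k-(k-1)P_{k-1}+k(k-1)\langle b_k-b_{k-1},y_k-y_{k-1}\rangle\big].$$

Since $B$ is monotone and $\{r_k\}$ is nonincreasing,

$$\sum_{k=1}^l\langle d_k,\hat y_k-Ap\rangle\ge lr_lP_l+\sum_{k=1}^{l-1}k(r_k-r_{k+1})P_k\ge0.\tag{14}$$

On the other hand, (7)–(9) and $AA^*=I-M$ give

$$\begin{aligned}\hat y_k&=Az_k-d_k+M\big[(1-\vartheta)\delta_kW_{k-1}+\vartheta\xi_k\big]\\&=A\frac{z_k+z_{k+1}}2-M\Big[\frac1\Theta(W_k-W_{k-1})+\vartheta(d_k-\xi_k)\Big].\end{aligned}$$

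Using $2A^*d_k=z_k-z_{k+1}$ and $\xi_{k+1}=2d_k-\xi_k$, we obtain

$$\begin{aligned}4\langle d_k,\hat y_k-Ap\rangle={}&\|z_k-p\|^2-\|z_{k+1}-p\|^2+\vartheta\big(\|\xi_k\|_M^2-\|\xi_{k+1}\|_M^2\big)\\&-\frac4\Theta\langle d_k,W_k-W_{k-1}\rangle_M.\end{aligned}$$

Sum over $k\le l$, and apply (14) and Lemma 4.1(iii). □

**Theorem 4.3.** *For an admissible problem and every $p\in\Omega$, the output of Algorithm 3.1 satisfies $\|x_n-p\|\le\|x_0-p\|$ and*

$$\operatorname{Res}(x_n)\le\Big(\frac{\gamma(R/\Theta)}{\sqrt{\Theta n}}+\frac3n\Big)L\|x_0-p\|.\tag{15}$$

**Proof.** Let $D=\|x_0-p\|$. By (13), all $z_k$ lie in the closed ball with center $p$ and radius $D$. Put $a_k=z_{k+1}+2A^*W_k$, so that $a_0=x_0$. From (9),

$$a_k=a_{k-1}-2\delta_kA^*W_{k-1}=(1-\delta_k)a_{k-1}+\delta_kz_k.$$

Thus all $a_k$ lie in the same ball, and

$$\|A^*W_n\|=\tfrac12\|a_n-z_{n+1}\|\le D.\tag{16}$$

Summing the first line of (7) gives $nx_n=\frac12z_1+\sum_{k=2}^nz_k+\frac12a_n$. Hence $\|x_n-p\|\le D$.

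Next, (9) gives $\xi_k-\delta_kW_{k-1}=W_k-W_{k-1}-\frac12(\xi_{k+1}-\xi_k)$. Therefore $no_n=\vartheta(W_n-\frac12\xi_{n+1})$. Put

$$s'=y_n+\frac{W_n}{n\Theta}=y_n+\frac{r_n}\Theta b_n.$$

By (8),

$$Ax_n-s'=\frac\vartheta n\Big(AA^*W_n+\frac12M\xi_{n+1}\Big).$$

By (13) and (16), this vector has norm at most $3D/(2n)$. Moreover, $y_n=T_{r_n/\Theta}s'$ by (4), and $r_n/\Theta\ge1$ by Lemma 4.1(i). Inequality (5) and the nonexpansiveness of $I-T_1$ now yield

$$\operatorname{Res}(x_n)\le\frac{\|W_n\|}{n\Theta}+\frac{3D}{2n}.$$

Finally, (13), (16), and Lemma 4.1(ii) give

$$\|W_n\|^2\le\Big(\frac\Theta{4\pi_n}+1\Big)D^2\le\big(\Theta n\gamma(R/\Theta)^2+2\Theta^2\big)D^2.$$

Since $\sqrt2+3/2<3$, estimate (15) follows. □

Taking $\Theta=1$ and $\Theta=R$ proves the upper bounds in (10) and (11).

## 5 Lower bounds

We use a resisting oracle in the sense of Nemirovsky and Yudin [23]: the problem is built while the method runs. Its answers must be mutually monotone, although the method may use very different parameters in different evaluations. We again take $L=1$, and we put $K=n+1$.

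### 5.1 A nonlinear monotone relation

Define $u=u(S)$ on $[0,+\infty)$ by $u=1$ for $S\le1$ and by $S=1+\int_1^ue^{(t^2-1)/2}dt$ for $S\ge1$. Define three functions of $S$ by

$$(f,g,\psi)=\begin{cases}(2RS,\ RS,\ S),&0\le S\le1,\\ \big(R(1+u^2),\ Ru,\ e^{(u^2-1)/2}\big),&S\ge1,\end{cases}$$

and put $\rho=Rue^{-(u^2-1)/2}$. The function $\rho$ equals $R$ on $[0,1]$ and decreases to zero on $[1,+\infty)$. The functions $f,g,\psi$ are continuously differentiable. Using $u'=1/\psi$ for $S>1$, we find that on $[0,+\infty)$

$$\begin{gathered}g=\rho\psi,\qquad f'=2\rho,\qquad\psi'=u,\qquad g'=\rho/u,\\ (g\psi)'=f=(u+1/u)g,\qquad g=\gamma(R/\rho)f.\end{gathered}\tag{17}$$

In particular, $f$ is increasing and concave, and $\psi(S)\ge S$.

**Lemma 5.1.** *Let $\sigma,\tilde\sigma$ be continuous, nondecreasing, piecewise linear functions on $[0,K]$ that start at $0$ and end at $S$ and $\tilde S$, respectively. Then*

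$$\int_0^K\big[f(\sigma)\tilde\sigma'+f(\tilde\sigma)\sigma'\big]dt\le g(S)\psi(\tilde S)+g(\tilde S)\psi(S).$$

**Proof.** Let $Q$ be the symmetric function on $[0,+\infty)^2$ given by

$$Q(a,b)=2g(a)\psi(a)+f(a)(b-a)\qquad(a\le b).$$

For $a\le b$, we have $\partial_bQ=f(a)$. By concavity, $\partial_aQ=f(a)+f'(a)(b-a)\ge f(b)$. These derivatives agree on the diagonal, so $Q$ is continuously differentiable. By symmetry, $\partial_aQ\ge f(b)$ and $\partial_bQ\ge f(a)$ everywhere. Since $\sigma',\tilde\sigma'\ge0$, the integral is at most $Q(S,\tilde S)$.

Assume that $S\le\tilde S$. The functions $b\mapsto Q(S,b)$ and $b\mapsto g(S)\psi(b)+g(b)\psi(S)$ agree at $b=S$. For $b\ge S$, the first has derivative $f(S)$. The second has derivative

$$\psi(S)\big[\rho(S)u(b)+Re^{-(u(b)^2-1)/2}\big],$$

which equals $f(S)$ at $b=S$. The derivative of the bracket with respect to $u(b)$ is $\rho(S)-\rho(b)\ge0$. Thus the second function dominates the first for $b\ge S$. □

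Fix $\kappa\ge1$. A *state* is a triple $(\lambda,c,v)$ with $\lambda\in[0,+\infty)^K$, $c>0$, and $v\in\mathbb R$. Put $S_0=0$, $S_j=(\lambda_1+\dots+\lambda_j)/c$, and $S=S_K$. Define

$$\begin{gathered}\mu_j=c\int_0^1f\big((1-t)S_{j-1}+tS_j\big)dt+\kappa v,\\ V=\frac{cg(S)}\kappa+v,\qquad\beta=\kappa c\psi(S).\end{gathered}\tag{18}$$

Let $\mathcal L$ be the family of states with $S\le1$. Let $\mathcal N$ be the family of states with either $v=0$, or $v>0$ and $S\le1$. The family $\mathcal L$ uses only the linear part of $f,g,\psi$ and is related to the linear example in [12]. The logarithmic barrier comes from $\mathcal N$.

**Lemma 5.2.** *If two states both belong to $\mathcal L$, or both belong to $\mathcal N$, then*

$$\langle\lambda-\tilde\lambda,\mu-\tilde\mu\rangle-(\beta-\tilde\beta)(V-\tilde V)\ge0.\tag{19}$$

**Proof.** First consider any two states with $v=\tilde v=0$. Since $(g\psi)'=f$,

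$$\langle\lambda,\mu\rangle=c^2\int_0^Sf(a)\,da=\beta V,$$

and likewise $\langle\tilde\lambda,\tilde\mu\rangle=\tilde\beta\tilde V$. Apply Lemma 5.1 to the linear interpolants of $j\mapsto S_j$ and $j\mapsto\tilde S_j$, and multiply by $c\tilde c$. This gives

$$\langle\tilde\lambda,\mu\rangle+\langle\lambda,\tilde\mu\rangle\le\tilde\beta V+\beta\tilde V,$$

and (19) follows.

For general $v,\tilde v$, the left side of (19) acquires the additional term $-\kappa(v-\tilde v)(\chi-\tilde\chi)$, where $\chi=c(\psi(S)-S)\ge0$. On $\mathcal L$, we have $\chi=0$. On $\mathcal N$, we have $v\ge0$ and $v\chi=0$, so the additional term equals $\kappa(v\tilde\chi+\tilde v\chi)\ge0$. □

### 5.2 Answering one evaluation

Let $h>0$, $1\le k\le K$, $0<r\le R$, and $t\in\mathbb R$. Let $\alpha\in\mathbb R^K$ satisfy $\alpha_j=h$ for all $j\ge k$. We say that a state *answers* $(k,\alpha,t,r)$ if $\lambda_j=0$ for $j>k$, if $V-r\beta=t$, and if

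$$\zeta_j:=r\lambda_j+\mu_j-\alpha_j\ge0,\qquad\lambda_j\zeta_j=0\qquad(1\le j\le K).\tag{20}$$

**Lemma 5.3.**

(a) *If $\kappa=\sqrt R$, some state in $\mathcal L$ answers $(k,\alpha,t,r)$. When $t=0$ and $r=1$, it can be chosen with $\beta\ge h/(2\sqrt R)$.*

(b) *If $t\ge-(\kappa-1/\kappa)\gamma(R/r)h$, some state in $\mathcal N$ answers $(k,\alpha,t,r)$. When $t=0$ and $r\kappa^2\le R$, it can be chosen with*

$$r\beta\ge\frac h\kappa\,\gamma\Big(\frac R{r\kappa^2}\Big).$$

**Proof.** Fix $c$ and $v$, and put $\lambda_j=0$ for $j>k$. The number $\mu_j$ depends only on $\lambda_1,\dots,\lambda_j,c,v$. It is continuous in these variables and nondecreasing in $\lambda_j$. Since $r>0$, the conditions (20) for $j=1,\dots,k$ determine $\lambda_1,\dots,\lambda_k$ successively, as continuous functions of $(c,v)$.

Since $\mu_j\ge\kappa v$, we have $r\lambda_j\le(\alpha_j-\kappa v)_+$. Consequently,

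$$S\le\frac{\bar c(v)}c,\qquad\text{where }\ \bar c(v)=1+\frac1r\sum_{j\le k}(\alpha_j-\kappa v)_+.\tag{21}$$

For large $v$, we also have $\lambda=0$ and $V-r\beta=v$.

By concavity, $f(a)\le f(S)-2\rho(S)(S-a)$. Averaging over $[S_{k-1},S_k]$, where $S_k=S$, gives $\mu_k\le cf(S)+\kappa v-\rho(S)\lambda_k$. Since $h=\alpha_k\le r\lambda_k+\mu_k$,

$$\rho(S)\ge r\quad\Longrightarrow\quad h\le cf(S)+\kappa v.\tag{22}$$

The last expression equals $\mu_j$ for every $j>k$. Hence (20) holds for all $j$ whenever $\rho(S)\ge r$. It remains to choose $(c,v)$ with $\rho(S)\ge r$ and $V-r\beta=t$.

(a) Take $c=\bar c(v)$. Then $S\le1$ and $\rho(S)=R\ge r$. With $\Lambda=\sum_j\lambda_j$, we have $\beta=\kappa\Lambda$ and $V=\kappa\Lambda+v$. If $\Lambda>0$ and $j$ is the last index with $\lambda_j>0$, then

$$\alpha_j-\kappa v=r\lambda_j+R(2\Lambda-\lambda_j)\ge(R+r)\Lambda.$$

Therefore, for $v\le0$,

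$$V-r\beta\le V\le\frac{\kappa\max_j\alpha_j+rv}{R+r}.$$

Thus the continuous function $v\mapsto V-r\beta$ tends to $\pm\infty$ as $v\to\pm\infty$, and it takes the value $t$.

If $t=0$ and $r=1$, then $v=0$. By (22), $h\le2R\Lambda=2\sqrt R\,\beta$.

(b) Let $S^*\ge1$ satisfy $\rho(S^*)=r$, and first take $v=0$. By (21), $S\to0$ as $c\to+\infty$. Since $h\le r\lambda_k+\mu_k\le c(rS+f(S))$, we have $S\to+\infty$ as $c\downarrow0$. Hence there is a largest $c_0$ for which $S=S^*$.

Now increase $c$ from $c_0$ to $\max\{c_0,\bar c(0)\}$, keeping $v=0$. Then keep $c$ fixed and increase $v$ from $0$ to $+\infty$. On the first part of this path $S\le S^*$, and on the second part $S\le1$ by (21). So every state on the path belongs to $\mathcal N$ and has $\rho(S)\ge r$. At the starting point, (17) and (22) give

$$V-r\beta=-(\kappa-1/\kappa)c_0g(S^*)\le-(\kappa-1/\kappa)\gamma(R/r)h\le t.$$

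Since $V-r\beta$ tends to $+\infty$ along the path, it takes the value $t$.

Finally, let $t=0$ and $r\kappa^2\le R$. The equation $V=r\beta$ reads

$$c\psi(S)\big(\rho(S)-r\kappa^2\big)+\kappa v=0.$$

If $v>0$, then $\rho(S)=R$ and the left side is positive. Hence $v=0$. By (22), $S>0$, so $\rho(S)=r\kappa^2$. Using (17) and (22) again,

$$r\beta=V=\frac{cf(S)}\kappa\,\gamma\Big(\frac R{r\kappa^2}\Big)\ge\frac h\kappa\,\gamma\Big(\frac R{r\kappa^2}\Big).\qquad\square$$

### 5.3 Proofs of the main theorems

**Proof of Theorem 3.3.** Only the lower bounds remain. Take $N=1$, $H=\mathbb R^{2K}$, $H_1=H\times\mathbb R$, $Ax=(x,0)$, $x_0=0$, and $h=D/\sqrt K$. Against a CQ-type method, use $\kappa=1$ and the family $\mathcal N$. Against an unrestricted method, use $\kappa=\sqrt R$ and the family $\mathcal L$.

We may assume that the method makes exactly $n$ evaluations. Denote their arguments by $s_k=(x_k,t_k)$ and their parameters by $r_k$. Treat the output $x_K$ as one more evaluation, with $t_K=0$ and $r_K=1$.

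At step $k$, choose a unit vector $e_k$ orthogonal to $x_1,\dots,x_k,e_1,\dots,e_{k-1}$. Put $\alpha_j=h-\langle x_k,e_j\rangle$ for $j<k$ and $\alpha_j=h$ for $j\ge k$. By Lemma 5.3, some state of the chosen family answers $(k,\alpha,t_k,r_k)$; in the CQ-type case, this uses $t_k=0$. Put

$$b_k=-\Big(\sum_{j\le k}\lambda_je_j,\ \beta\Big),\qquad y_k=s_k-r_kb_k,\tag{23}$$

and return $y_k$.

The vectors $e_j$ with $j\ge k$ are all orthogonal to $x_k$. Thus, at the end of the construction, $\alpha_j=h-\langle x_k,e_j\rangle$ for every $j$. It follows that

$$\langle y_k,(e_j,0)\rangle=h-\mu_j+\zeta_j\quad(1\le j\le K),\qquad\langle y_k,(0,1)\rangle=V.$$

Let $p=h\sum_je_j$, so that $\|p\|=D$. The pair $(y_0,b_0)=(Ap,0)$ has the same form, with the state $(0,1,0)$ and $\zeta=0$. This state belongs to both families. For any two of these $K+1$ pairs, (20) and Lemma 5.2 give

$$\langle b-\tilde b,y-\tilde y\rangle=\langle\lambda-\tilde\lambda,\mu-\tilde\mu\rangle-(\beta-\tilde\beta)(V-\tilde V)+\langle\lambda,\tilde\zeta\rangle+\langle\tilde\lambda,\zeta\rangle\ge0.\tag{24}$$

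Take $C_1=H_1$, $\phi_1=0$, and let $F_1$ be the bifunction of Lemma 2.4. Then $p\in\Omega$ and $T_{r_k}s_k=y_k$ for all $k$. The same argument applies at any earlier stage if the remaining $e_j$ are chosen at once, so the answers are always consistent with an admissible problem.

Being deterministic, the method makes exactly these evaluations on the problem just constructed, and it outputs $x_K$. Its residual is $\|b_K\|$, which is at least the value $\beta$ of the last state. By Lemma 5.3, this is at least $\gamma(R)h$ in the CQ-type case and at least $h/(2\sqrt R)$ in the unrestricted case.

The bound $1/(2K)$ follows from the standard chain split between two sets (compare [24]), which we include for completeness. Take $H=\mathbb R^{3K}$, $H_1=H\times H$, $Ax=(x,x)/\sqrt2$, $x_0=0$, and $h=D/\sqrt{2K}$. For orthonormal $e_1,\dots,e_K$, put $\ell_0\equiv h$ and $\ell_j(x)=\langle x,e_j\rangle$. Define $Q_1$ by the equations $\ell_j=\ell_{j-1}$ for odd $j$, and $Q_2$ by those for even $j$, where $1\le j\le K$. Let $C_1=Q_1\times Q_2$ and $\Phi_1=0$, so that $T_r$ is the projection onto $C_1$. The point $\sqrt2h\sum_je_j$ is a solution of norm $D$.

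Choose $e_k$ orthogonal to the earlier $e_j$ and to both components of $s_1,\dots,s_k$, where again $s_K=Ax_K$. The equations with $j>k$ hold at both components of $s_k$, and the normals of the equations defining each $Q_i$ are mutually orthogonal. Hence $T_rs_k$ can be computed from $e_1,\dots,e_k$. At $x=x_K/\sqrt2$ we have $\ell_K(x)=0$, so

$$\operatorname{Res}(x_K)^2\ge\frac12\sum_{j=1}^K\big(\ell_j(x)-\ell_{j-1}(x)\big)^2\ge\frac{h^2}{2K}=\frac{D^2}{4K^2}.\qquad\square$$

**Proof of Theorem 3.5.** Let $h=D/\sqrt K$, so that $\eta=\gamma(2R)h$, and put $\kappa=1+\Delta/\eta$. The required bound is $\eta/(2\kappa)$. If $\kappa^2>R$, it follows from the bound $h/(2\sqrt R)$ proved above for the same operator $A$.

Let $\kappa^2\le R$. Repeat the first construction with this $\kappa$ and the family $\mathcal N$, using $2R$ in place of $R$ and $r_k+1$ in place of $r_k$. Lemma 5.3(b) applies because $1\le r_k+1\le2R$ and

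$$|t_k|\le\Delta=(\kappa-1)\eta\le(\kappa-1/\kappa)\,\gamma\Big(\frac{2R}{r_k+1}\Big)h.$$

We obtain $s_k=y_k+(r_k+1)b_k$, and we now return $y_k+b_k$. By (24), the pairs $(y_k+b_k,b_k)$, $0\le k\le K$, are also mutually monotone. Lemma 2.4 gives an admissible problem with these answers and with $p\in\Omega$. The last state has $t=0$ and parameter $2$, so

$$\operatorname{Res}(x_K)=\|b_K\|\ge\beta\ge\frac h{2\kappa}\gamma(R/\kappa^2)\ge\frac\eta{2\kappa}.\qquad\square$$

**Remark 5.4.**

- Suppose that $R$ is bounded by a polynomial in $n$. By Theorem 3.5 and (6), a guarantee $O(LD/n)$ forces $\Delta$ to be at least of order $LD/\log n$. This is sharp up to the logarithm. Indeed, for $\Theta=R=n$, Algorithm 3.1 has $o_k=\frac\vartheta k\sum_{j\le k}\xi_j$, so (13) gives $\operatorname{dist}(s_k,\operatorname{ran}A)\le LD$.
- The examples take the exact form used in [6] after adding the vacuous constraint $C=H$, $F=\phi=0$ and taking all fixed point mappings to be the identity. This changes $\|A\|^2$ from $L^2$ to $L^2+1$. Since $L$ is arbitrary, the lower bounds in Theorem 3.3 hold for that formulation too.

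## 6 Applications

### 6.1 Split null point and variational inequality problems

The problem of Reich and Tuyen [5] is to find $x$ with $0\in B_i(A_ix)$ for maximal monotone operators $B_i$. Theorems 3.3 and 3.5 hold for it unchanged, with $T_r^i=(I+rB_i)^{-1}$. The upper bounds use only monotonicity and (4). In the lower bounds, one replaces Lemma 2.4 by a maximal monotone extension, and uses the normal cone of $C_1$ in the chain example.

Split variational inequalities correspond to $F_i(x,z)=\langle B_ix,z-x\rangle$ and $\phi_i=0$. The barrier remains for Lipschitz operators, even when their values are available.

**Corollary 6.1.** *Take the spaces, $A$, and $x_0$ of Theorem 3.5, with $C_1=H_1$. Consider a CQ-type $(n,R)$-method that may replace any resolvent evaluation by an evaluation of $B_1$ at a point of $\operatorname{ran}A$. There is a firmly nonexpansive $B_1$ with $\operatorname{dist}(x_0,\Omega)\le D$ for which the output has residual at least $\gamma(2R)LD/(2\sqrt{n+1})$.*

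**Proof.** Follow the proof of Theorem 3.5 with $\Delta=0$. Treat an evaluation of $B_1$ as the case $r_k=0$, and return $b_k$. By (24), the map $y_k+b_k\mapsto y_k-b_k$ is well defined and nonexpansive. Kirszbraun's theorem [25] extends it to a nonexpansive map $U$ on $H_1$. Then $B_1=(I-U)/2$ is firmly nonexpansive and $B_1(y_k+b_k)=b_k$ for all $k$, so it reproduces all the answers. □

### 6.2 Common fixed point constraints

The two estimates of Theorem 4.3 allow a rate to be added to any strongly convergent scheme.

**Corollary 6.2.** *Let the problem be admissible, and let $v_n\to\hat x\in\Omega$ strongly. Let $\bar x_n$ be the output of $n$ steps of Algorithm 3.1 started at $v_n$, with a fixed $L$ and any $1\le\Theta_n\le R_n$. Then $\bar x_n\to\hat x$ strongly, and*

$$\operatorname{Res}(\bar x_n)=o\Big(\frac{\gamma(R_n/\Theta_n)}{\sqrt{\Theta_nn}}+\frac1n\Big).$$

**Proof.** Apply Theorem 4.3 with $x_0=v_n$ and $p=\hat x$. □

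In particular, under the hypotheses of [6, Theorem 4.3], one may take for $v_n$ the iterates of that paper. The limit is then the same common solution of the SGEPMOS and the multivalued demicontractive fixed point problems. The rate concerns only the equilibrium residual (2). It does not conflict with Theorem 3.3, whose examples depend on $n$.

## 7 Numerical example

Fix $R$. By Theorem 3.3, as $\varepsilon\to0$, the number of evaluations needed to guarantee residual $\varepsilon LD$ is asymptotic to $\gamma(R)^2\varepsilon^{-2}$ for CQ-type methods and to $(4R)^{-1}\varepsilon^{-2}$ for unrestricted methods. Table 1, computed directly from (3), shows the factor saved in comparison with $R=1$.

**Table 1:** Optimal asymptotic saving from parameters up to $R$

| $q(R)$ | CQ-type methods: $1/(4\gamma(R)^2)$ | Unrestricted methods: $R$ |
|---|---|---|
| 1 | 1 | 1 |
| 2 | 1.56 | 2.24 |
| 3 | 2.78 | 18.2 |
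| 5 | 6.76 | $3.3\times10^4$ |
| 10 | 25.5 | $3.1\times10^{20}$ |

## 8 Conclusion

We have determined the worst-case residual of deterministic resolvent methods for the solvable monotone SGEPMOS, up to an additive $O(1/n)$ that is uniform in the parameter bound $R$. CQ-type methods reach the order $1/n$ for split feasibility problems. For split equilibrium problems, they can guarantee this order only with exponentially large parameters, while evaluations away from the ranges of the linear operators achieve it with parameters of order $n$.

The lower bounds use dimension proportional to $n$, and the algorithm uses $n$ and a bound on $\|A\|$. We have not determined whether the same constants hold for randomized methods, or whether they can be attained with self-adaptive step sizes.

## References

[1] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms **8** (1994), 221–239.

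[2] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Probl. **18** (2002), 441–453.

[3] C. Byrne, Y. Censor, A. Gibali, and S. Reich, *The split common null point problem*, J. Nonlinear Convex Anal. **13** (2012), 759–775.

[4] K. R. Kazmi and S. H. Rizvi, *Iterative approximation of a common solution of a split generalized equilibrium problem and a fixed point problem for nonexpansive semigroup*, Math. Sci. **7** (2013), Art. 1.

[5] S. Reich and T. M. Tuyen, *Two new self-adaptive algorithms for solving the split common null point problem with multiple output sets in Hilbert spaces*, J. Fixed Point Theory Appl. **23** (2021), Art. 16.

[6] E. C. Godwin, O. T. Mewomo, and T. O. Alakoya, *On split generalized equilibrium problem with multiple output sets and common fixed points problem*, Demonstr. Math. (2023), DOI: 10.1515/dema-2022-0251.

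[7] Y. Nesterov, *A method of solving a convex programming problem with convergence rate $O(1/k^2)$*, Soviet Math. Dokl. **27** (1983), 372–376.

[8] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[9] S. Sabach and S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim. **27** (2017), 640–660.

[10] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett. **15** (2021), 405–418.

[11] D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program. **190** (2021), 57–87.

[12] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. 39th International Conference on Machine Learning, PMLR **162**, 2022.

[13] Z. Jia, Y. Shehu, and Y. Yao, *Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding*, arXiv:2607.24643.

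[14] Q. Tran-Dinh and Y. Luo, *Halpern-type accelerated and splitting algorithms for monotone inclusions*, arXiv:2110.08150.

[15] B. Liu, J. Cao, W. Yin, and Z. Wen, *Restarted reflected Halpern acceleration for augmented primal-dual methods*, arXiv:2606.16552.

[16] K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao, *ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound*, arXiv:2608.16610.

[17] Y. Han, F. Guan, K. Lv, Y. Bai, and J. Yuan, *An exchange law and the cost of unknown angles for Douglas–Rachford projection oracles*, arXiv:2612.48343.

[18] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Stud. **63** (1994), 123–145.

[19] P. L. Combettes and S. A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal. **6** (2005), 117–136.

[20] E. Krauss, *A representation of maximal monotone operators by saddle functions*, Rev. Roumaine Math. Pures Appl. **30** (1985), 823–837.

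[21] J. K. Alcala, Y. T. Chow, and M. Sunkula, *Moving anchor extragradient methods for smooth structured minimax problems*, arXiv:2308.12359.

[22] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision **40** (2011), 120–145.

[23] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[24] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems **29**, 2016.

[25] M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math. **22** (1934), 77–108.
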